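# How Much Padding Does a Transformer Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can be given more computation by looping its layers or by appending blank padding tokens. We ask: *how many padding tokens does a task need, and can depth take their place?* We answer this, with no complexity assumption, for softmax transformers of arbitrary width whose norms, Lipschitz constants and head counts are subpolynomial in the input length $n$. First, padding forms a strict hierarchy. For every real $\beta>1$, an explicit task is solved by three layers with $O(n^\beta)$ tokens, while $n^{\beta-\varepsilon}$ tokens leave every constant depth at chance accuracy. In particular, 3SUM needs $n^{2-o(1)}$ tokens. Second, we determine the exchange rate between the two resources for graph connectivity. With $O(n^k)$ tokens, following paths of length $D$ takes depth $\Theta(1+\log D/\log 2k)$. Both lower bounds use exchangeability of the input: tracking $t$ separated pieces of a planted structure costs about $n^t$ tokens.

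## 1 Introduction

A transformer can compute more without gaining parameters or generating text. One way is to apply the same block repeatedly. Another is to append blank tokens, called padding, pause or filler tokens, whose hidden states serve as parallel workspace (Goyal et al., 2024). Pfau et al. (2024) found that filler tokens let transformers solve 3SUM instances on which they otherwise fail, and proposed that the cause is a gain in expressive power. This leads to the question: *how many padding tokens does a task need, and can depth take their place?*

Theory explains well what padding makes possible. With polynomial padding, constant-depth averaging-attention transformers capture uniform $\mathsf{TC}^0$, and looping extends this to deeper circuit classes (Merrill and Sabharwal, 2025b). London and Kanade (2025) proved that padding strictly helps transformers of constant precision and logarithmic width.

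These results treat all polynomial amounts of padding together. They do not tell us whether $n^{2.1}$ tokens are stronger than $n^2$, whether 3SUM needs padding, or how many loops a given amount of padding saves. For 3SUM, hardness without padding was proved for one layer and conjectured for several (Sanford et al., 2023).

Our connectivity question is motivated by the analysis of looped attention by Yang et al. (2026). In their setting vertex labels are exchangeable, so the trained block makes no use of them. What remains is a block that cubes the graph operator, multiplying the distance covered on a union of paths by a fixed factor per loop. Our test inputs have a similar symmetry, though our networks need not share it. Under random labels, separated pieces of a planted structure can be exchanged independently with about $n$ decoys each, so tracking $t$ pieces at once costs about $n^t$ tokens. The token count therefore limits the factor gained per loop. It also decides whether some patterns can be assembled at all.

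We prove the following for transformers of *moderate scale*, defined in Section 3.

- **A strict hierarchy.** Every real $\beta>1$ is the exact padding exponent of an explicit task (Theorem 1). The lower bound holds at any width. For polylogarithmic scale it holds up to depth $o(\sqrt{\log n/\log\log n})$.
- **The cost of 3SUM.** Quadratic padding is sufficient, and necessary up to a factor $n^{o(1)}$ (Example 1).
- **The exchange rate for connectivity.** With $O(n^k)$ tokens, the longest paths that $L$ layers can follow have length between $(2k)^{L-1}$ and $2(5k)^{2L}$ (Theorem 2). This fixes the optimal depth up to an absolute constant for every $k$.

We know of no earlier result that identifies the padding exponent of a task for multilayer softmax transformers. Together, the theorems show that neither depth nor padding can replace the other.

## 2 Related Work

**Padding and test-time computation.** Merrill and Sabharwal (2025b) and Svete et al. (2026) relate padded transformers to circuit classes. The closest separation is that of London and Kanade (2025), which passes through circuit size. That route depends on small width. It also loses the padding exponent, because attention on $M$ tokens is simulated with about $M^2$ gates. We count tokens directly.

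**Depth for graph reasoning.** Logarithmic depth suffices for connectivity (Sanford et al., 2024; Merrill and Sabharwal, 2025a). Ye et al. (2026) proved that a simplified transformer with nonnegative weights reaches distance exactly $3^L$. The lower bounds of Sanford et al. (2024) and Bechler-Speicher et al. (2026) allow general weights but assume complexity conjectures. Chen et al. (2024) give unconditional bounds for decoders, using a communication bottleneck that long padding removes.

**Sensitivity and circuit lower bounds.** Hahn (2020) applied restrictions to transformers, and Hao et al. (2022) placed hard attention in $\mathsf{AC}^0$. Small-distance connectivity has known circuit tradeoffs (Rossman, 2014; Chen et al., 2016). These do not imply our results, since both of our tasks have small constant-depth circuits and our networks have no size bound.

We borrow from Rossman (2008) the method of asking which parts of a planted pattern a gate depends on, including the argument that this set cannot jump over intermediate sizes. We also use Maurey's sampling argument (Pisier, 1981) and the switching lemma of Håstad (1986). Our additions are a way to charge this dependence to tokens, independently of width, and a bound on its growth across one attention layer.

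## 3 Problem Setting

**Padded self-attention model.** There are $M$ tokens in total. The initial state $x_i^0\in\mathbb R^d$ is an arbitrary function of the position $i$ and the token's content. Padding tokens have no content. A layer with $H$ heads computes

$$
o_{i,g}=\sum_j \operatorname{softmax}_j\big(\langle x_i^\ell,W_gx_j^\ell\rangle+b_g(i,j)\big)\,x_j^\ell,
\qquad
x_i^{\ell+1}=\phi(x_i^\ell,o_{i,1},\dots,o_{i,H}).
$$

The map $\phi$ includes value projections, residual connections, normalization and the feed-forward network. The biases $b_g(i,j)\in\mathbb R\cup\{-\infty\}$ are arbitrary, provided each row has a finite entry. Thus both causal and bidirectional attention are allowed. Parameters may be shared across layers or not.

After $L$ layers, a designated token outputs $f=\psi(x^L_{\rm out})\in[0,1]$, the predicted probability of label one. *Accuracy* is the expected probability assigned to the true label.

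**Scale.** The network has *scale* $\Lambda\ge2$ if $\Lambda$ bounds $H$, every $\|W_g\|_{\rm op}$, the Euclidean Lipschitz constants of $\phi$ and $\psi$, and the norms of all hidden states on valid inputs.

**Definition 1 (Moderate family).** A family of transformers indexed by $n$ is *moderate* if

$$
M=n^{O(1)}\qquad\text{and}\qquad(\Lambda\log n)^{L^2}=n^{o(1)}.
$$

At constant depth the second condition says $\Lambda=n^{o(1)}$. This covers standard transformers whose width, head count, weight magnitudes and inverse layer-normalization constant are $n^{o(1)}$. It allows logits far above $\log n$, so attention can be sharp. The definition itself restricts neither width nor parameter count.

**Zero-sum task.** Fix a real $\beta>1$ and put $k=\lceil\beta\rceil-1$. An instance of $\mathrm{SUM}_\beta$ consists of $2k+1$ lists of residues modulo $q=n^{2k+2}$, with one token per entry. The first list has $n_1=\lceil n^{\beta-k}\rceil$ entries, and the others have $n$. The label is one if some choice of one entry per list sums to zero.

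The test distribution is an equal mixture of uniform instances and planted instances. A planted instance overwrites one uniformly chosen entry of each list with a uniform zero-sum tuple.

**Graph connectivity task.** Let $V_0,\dots,V_D$ be disjoint sets of even size $n$, joined by perfect matchings $\pi_a:V_{a-1}\to V_a$. This gives $n$ disjoint paths of length $D$. Fix a source $u_0\in V_0$ and a set $A\subset V_D$ of size $n/2$. Add a hub adjacent to $A$ and to $V_0\setminus\{u_0\}$.

The task $\mathrm{CONN}_D$ asks whether this graph is connected, which holds exactly when the path from $u_0$ ends in $A$. Each vertex has a token whose content is its neighbor set. Under the test distribution, the matchings are independent and uniform.

Throughout, $\beta$, $k$ and $D$ are fixed and $n\to\infty$. Both tasks have $\Theta(n)$ input tokens.

## 4 The Padding Hierarchy

We first show that every increase in the padding exponent adds power.

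**Theorem 1 (Every exponent is needed).** Fix a real $\beta>1$.

(a) A three-layer transformer with $O(n^\beta)$ tokens, and with width and scale $O(\log n)$, solves $\mathrm{SUM}_\beta$ on every input.

(b) For every $\varepsilon>0$, every moderate family with at most $n^{\beta-\varepsilon}$ tokens has accuracy at most $1/2+o(1)$ on $\mathrm{SUM}_\beta$.

*Proof Idea.* The upper bound is meet-in-the-middle, with one padding token per partial sum. For the lower bound, switch the planted entries on and off independently. Any proper subset of them looks like ordinary data. A token is therefore sensitive to all entries of a proper subset of size at least $k+1$ with probability at most $n^{-\beta+o(1)}$, and with too few tokens none is. Attention can be decomposed into steps that each merge in the information of one token. Merging two sets of size at most $k$ cannot produce all $2k+1$ entries, so no token ever gets past $k$ (Appendix B).

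**Example 1 (3SUM needs quadratic padding).** For $\beta=2$ the task is 3SUM modulo $n^4$, and its padding exponent is exactly two. The lower bound also holds when the triple may be chosen anywhere in the concatenated input, since a uniform instance contains a zero-sum triple with probability $O(1/n)$. For moderate transformers, this confirms the expressive gain proposed by Pfau et al. (2024).

## 5 Depth versus Padding

On the zero-sum task, extra layers do not lower the padding exponent. On connectivity the two resources trade against each other.

**Theorem 2 (Depth–padding tradeoff).** Fix positive integers $k,L,D$.

(a) If $D\le(2k)^{L-1}$, an $L$-layer transformer with $O(n^k)$ tokens, and with width and scale $O(\log n)$, solves $\mathrm{CONN}_D$ on every input.

(b) If $D>2(5k)^{2L}$, every moderate family of depth $L$ with $O(n^k)$ tokens has accuracy at most $1/2+o(1)$ on $\mathrm{CONN}_D$.

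Hence the least sufficient depth $L_*$ satisfies

$$
\frac{\log(D/2)}{2\log(5k)}\le L_*\le 1+\left\lceil\frac{\log D}{\log(2k)}\right\rceil .
$$

*Proof Idea.* With $n^k$ tokens, a layer can guess $k$ vertices and join $2k$ known segments. Conversely, switch the edges of the source's path on and off. Segments separated by a missing edge are independently exchangeable with decoys, so a token can observe only $O(k)$ separated segments. A long chain of segments contains many separated ones, obtained by keeping every other segment.

The difficulty is that tokens with high attention scores can hide other tokens. We uncover these in rounds. Each round reduces the number of competitors by a factor of order $\sqrt n$, so $O(k)$ rounds suffice (Appendix C).

**Example 2 (No fixed amount of padding replaces looping).** For every $k$ and $L$, take $D=2(5k)^{2L}+1$. Then $L$ layers with $O(n^k)$ tokens are at chance. Yet $O(L\log 2k)$ layers succeed with only $O(n)$ tokens.

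The constructions in both theorems loop a single block and work under a causal mask (Appendix D).

**The role of scale.** Some bound on scale is necessary when width is free. Embed input token $i$ as the $i$th basis vector times an integer code of its content, and attend uniformly. Distinct inputs give averages at distance $\Omega(1/n)$, so any label extends to an $O(n)$-Lipschitz readout. At polynomial scale, one unpadded layer therefore solves both tasks.

## 6 Conclusion & Limitations

For moderate softmax transformers, each increase in the padding exponent adds power that constant depth and arbitrary width cannot supply. On connectivity, $n^k$ tokens reduce the required depth by a factor $\Theta(\log 2k)$, until constant depth is reached.

Our lower bounds do not cover polynomially large weights or discontinuous feed-forward maps applied to attention averages. In particular, we do not settle the conjecture of Sanford et al. (2023) in their model, which allows arbitrary feed-forward maps. Theorem 2 treats fixed $D$, and leaves the exact gain per layer between $2k$ and $25k^2$. Whether training finds the constructions is a separate question.

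## A Problem Setting: Supporting Results

### A.1 From softmax to selection

A *selection network* has $M$ tokens, $L$ layers and $K$ heads. The state $h_i^0$ is the content of token $i$. A pair $(j,\sigma)$ is *present* at a layer if token $j$ is in state $\sigma$.

Each head totally orders the finitely many possible pairs. The order may depend arbitrarily on the layer, the head, $i$ and the current state $h_i^\ell$. The head returns the highest present pair, called its *winner*. The state $h_i^{\ell+1}$ consists of $h_i^\ell$ and the $K$ winners. The output is any $[0,1]$-valued function of $h^L_{\rm out}$.

Call a family of such networks *tame* if $M=n^{O(1)}$ and $(KL\log n)^L=n^{o(1)}$. All estimates below are uniform over networks with the given $M,K,L$.

**Lemma 1 (Sampling attention).** For every moderate transformer family there is a random tame selection network, on the same tokens and of the same depth, whose output satisfies $\mathbb E|\hat f-f|=o(1)$ uniformly over inputs.

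*Proof.* Put $K_0=\lceil\Lambda^{16L+4}\log^3n\rceil$. Define surrogate states $\hat x_i^\ell$ by running the transformer with two changes. Replace each attention average by the mean of $K_0$ independent samples from its softmax distribution. After each layer, project onto the ball of radius $\Lambda$.

A softmax sample is obtained by adding independent standard Gumbel variables to the scores and taking the maximizer. Fix all these variables. By induction, $\hat x_i^\ell$ is then a function of $i$ and the state $h_i^\ell$ of a selection network with $K=HK_0$ heads, which rank pairs by perturbed score. This network is tame, because $(KL\log n)^L\le(\Lambda\log n)^{O(L^2)}$.

Condition on the earlier layers. The expected distance of a sample mean from its expectation is at most $\Lambda/\sqrt{K_0}$, and changing one sample changes this distance by at most $2\Lambda/K_0$. By McDiarmid's inequality, the distance exceeds $\eta=2\Lambda\log n/\sqrt{K_0}$ with probability at most $e^{-(\log n)^2/2}$. So with probability $1-o(1)$, all $MHL$ sampling errors are at most $\eta$.

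On this event let $e_\ell=\max_i\|\hat x_i^\ell-x_i^\ell\|$. Corresponding finite scores differ by at most $2\Lambda^2e_\ell$, so the softmax distributions differ by at most $4\Lambda^2e_\ell$ in $\ell_1$. Each head output thus has error at most $5\Lambda^3e_\ell+\eta$, and

$$
e_{\ell+1}\le6\Lambda^5e_\ell+\Lambda^2\eta .
$$

Since $e_0=0$ and $\Lambda\ge2$, we get $e_L\le\Lambda^{8L}\eta$. Hence $|\hat f-f|\le\Lambda^{8L+1}\eta\le2/\sqrt{\log n}$. ∎

By averaging over the Gumbel variables, it suffices to prove both lower bounds for deterministic tame selection networks.

### A.2 Switching

A *$p$-restriction* independently leaves each Boolean variable live with probability $p$, and otherwise assigns it a uniform bit. We need the following form of Håstad's lemma. The proof is Razborov's encoding argument (see Beame, 1994).

**Lemma 2 (First satisfied conjunction).** Take a finite list of conjunctions with at most $w$ literals each, and let $p\le1/2$. Except with probability $(16pw)^s$, after a $p$-restriction the first satisfied conjunction, or the absence of one, is found by a decision tree of depth less than $s$.

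*Proof.* The tree takes the first conjunction not yet falsified and queries all its unset variables. It stops if that conjunction is satisfied and repeats otherwise.

Suppose that under a restriction $\rho$ some branch makes at least $s$ queries. Its first $s$ queries split into batches, one per conjunction visited. Let $\rho^*$ extend $\rho$ by giving each of these variables the value its conjunction requires. For each variable, record its position in the conjunction, its answer on the branch, and whether it ends its batch. There are at most $(4w)^s$ records.

The record and $\rho^*$ determine $\rho$. The first conjunction visited is the first one not falsified by $\rho^*$, and the record locates its batch. Overwriting that batch with the recorded answers exposes the next conjunction in the same way. Finally,

$$
\Pr(\rho)=\Big(\frac{2p}{1-p}\Big)^s\Pr(\rho^*)\le(4p)^s\Pr(\rho^*).
$$

Sum over $\rho^*$ and the records. ∎

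### A.3 Exchangeable pieces are rarely tracked together

**Lemma 3 (Decoys).** Let a tame selection network read Boolean variables, with each token's content depending on at most two of them. Let $B_0$ and $B_{\nu,c}$, for $\nu\in[t]$ and $c\in[m_\nu]$, be disjoint blocks of variables, where $t\le D$ and $m_\nu\le n$. Suppose that

$$
B(\mathbf c)=B_0\cup B_{1,c_1}\cup\dots\cup B_{t,c_t}
$$

always has at most $D$ variables. Draw $\mathbf c$ and an assignment $\omega$ uniformly and independently. Fix $i$ and $\ell$, and restrict $h_i^\ell$ by setting all variables outside $B(\mathbf c)$ according to $\omega$.

The probability that this restriction depends on some variable in each of $B_{1,c_1},\dots,B_{t,c_t}$ is at most $n^{o(1)}/\prod_\nu m_\nu$.

*Proof.* **1. Reduce all states to decision trees.** Put

$$
s=\lceil\log_2(MKLn^D)\rceil,\qquad \Delta=2+LKs,\qquad p=\frac1{64\Delta}.
$$

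Apply $L$ successive $p$-restrictions. We claim that, except with probability $n^{-D}$, after round $r$ every layer-$r$ state has a decision tree of depth at most $2+rKs$.

This holds for $r=0$. Given the trees for layer $r$, fix a token $i$ and a head. List all consistent conjunctions of a leaf of $i$'s tree with a leaf of some token $j$'s tree. For each leaf of $i$, sort them by the head's ranking of the resulting pair. The first satisfied conjunction identifies the winner.

Each conjunction has at most $2\Delta$ literals. By Lemma 2, the next restriction gives the winner a tree of depth less than $s$, except with probability $2^{-s}$. Concatenate the old tree with these $K$ trees. A union bound over the $MKL$ heads proves the claim.

Complete the restriction with uniform bits to obtain $\omega$. Then $\omega$ is uniform and independent of the final live set, which contains each variable independently with probability $p^L$.

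**2. Count the possible blocks.** Fix $\omega$ and a successful restriction, and take the tree for $h_i^\ell$. Consider a choice $\mathbf c$ for which $B(\mathbf c)$ is live and the stated dependence holds.

Reveal its blocks one at a time, starting with $B_0$. Run the tree on the at most $2^D$ assignments that agree with $\omega$ outside the revealed blocks. If a chosen block is still unrevealed, one of these runs must query a variable in an unrevealed chosen block. Otherwise the restricted function would be independent of all such blocks. So one of at most $2^D\Delta$ queried variables identifies a further block. There are therefore at most $(2^D\Delta)^t$ such choices $\mathbf c$.

**3. Remove the restriction.** Let $P$ be the probability in the statement. Given $(\omega,\mathbf c)$, all of $B(\mathbf c)$ is live with probability at least $p^{LD}$. Hence

$$
p^{LD}P\le n^{-D}+\frac{(2^D\Delta)^t}{\prod_\nu m_\nu}.
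$$

Tameness gives $(64\Delta)^L=n^{o(1)}$, and $\prod_\nu m_\nu\le n^D$. ∎

### A.4 Dependence on a planted cube

Both lower bounds use a random family of inputs indexed by *corners* $z\in\{0,1\}^D$. Each state is then a function on this cube. Write $\operatorname{Dep}(F)$ for the set of coordinates on which a function $F$ depends.

Say that $F$ *sees $a$ in $S$* if $F(z)\ne F(z\oplus e_a)$ for some $z$, with both corners vanishing outside $S$. This property persists when $S$ grows. We use one observation repeatedly:

$$
\text{if $G$ is a function of $F$ and $S=\operatorname{Dep}(G)$, then $F$ sees every $a\in S$ in $S$.}\tag{1}
$$

Indeed, setting the coordinates outside $S$ to zero does not change $G$.

## B The Padding Hierarchy: Proof of Theorem 1(b)

Put $D=2k+1$, and let $n_a$ be the length of list $a$. Independently draw a uniform instance, a uniform position in each list, and a uniform zero-sum tuple $(v_1,\dots,v_D)$. At corner $z$, overwrite the chosen position of list $a$ with $v_a$ exactly when $z_a=1$.

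Corner $\mathbf 1$ is a planted instance. Corner $\mathbf 0$ is uniform, and has label one with probability at most $n^D/q=1/n$.

**1. Proper subsets have decoys.** Fix a nonempty $S\subsetneq[D]$. The values $(v_a)_{a\in S}$ are independent and uniform, so the inputs at corners vanishing outside $S$ can be generated as follows. Give every position of every list in $S$ two independent uniform values and a uniform bit that selects between them. Fill the other lists uniformly. Choose one position in each list of $S$, and let $z_a$ flip its bit.

Condition on the values and apply Lemma 3 with singleton blocks. For every $i$ and $\ell$,

$$
\Pr\big[h_i^\ell\text{ sees every }a\in S\text{ in }S\big]\le\frac{n^{o(1)}}{\prod_{a\in S}n_a}.\tag{2}
$$

If $k+1\le|S|\le2k$, the denominator is at least $n_1n^k\ge n^\beta$. Since $M\le n^{\beta-\varepsilon}$ and $L=n^{o(1)}$, with probability $1-o(1)$ the event in (2) fails for all such $S$ and all $i,\ell$. By (1), it follows that

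$$
\text{no function $G$ of a single state has }k+1\le|\operatorname{Dep}(G)|\le2k.\tag{3}
$$

**2. Dependence cannot cross the gap.** Assume (3). We show by induction that every state depends on at most $k$ coordinates. Initial states depend on at most one.

Fix $i$ and assume the claim at layer $\ell$. For each possible state $\sigma$, head $g$ and pair $P$, consider the indicator that $h_i^\ell=\sigma$ and $P$ wins head $g$. List these indicators so that, for each $(\sigma,g)$, the pairs appear from highest to lowest. Let $G_m$ consist of $h_i^\ell$ and the first $m$ indicators. Every $G_m$ is a function of $h_i^{\ell+1}$, and the last one determines $h_i^{\ell+1}$.

A pair wins exactly when it is present and no higher pair wins. Hence $G_{m+1}$ is a function of $G_m$ and one state $h_j^\ell$. If $|\operatorname{Dep}(G_m)|\le k$, then $|\operatorname{Dep}(G_{m+1})|\le2k$, and (3) lowers this bound to $k$. Starting from $G_0=h_i^\ell$ completes the induction.

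**3. The output misses the planted solution.** With probability $1-o(1)$, the set $\operatorname{Dep}(h^L_{\rm out})$ is thus a proper subset of $[D]$. By (1) and (2), the probability that it is a nonempty proper subset is at most $2^Dn^{o(1)}/n_1$. This is $o(1)$ because $\beta>k$.

So the outputs at corners $\mathbf 0$ and $\mathbf 1$ agree with probability $1-o(1)$. Their labels differ with probability $1-o(1)$, which bounds the accuracy by $1/2+o(1)$. ∎

## C Depth versus Padding: Proof of Theorem 2(b)

### C.1 Vertex relabeling and separated segments

Take *wires* $0,\dots,n-1$, and let $\tau_a$ transpose wires $a-1$ and $a$. Draw independent uniform bijections $\lambda_a$ from the wires to $V_a$, subject to $\lambda_0(0)=u_0$. At corner $z$ use the matchings

$$
\pi_a^z=\lambda_a\circ\tau_a^{z_a}\circ\lambda_{a-1}^{-1}.
$$

For each fixed $z$, the tuple $\pi^z$ follows the test distribution and is independent of $\lambda_0$.

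A *run* of $S\subseteq[D]$ is a maximal interval contained in $S$. A run is *free* if it does not contain $1$.

**Lemma 4 (Free runs have independent decoys).** Let $a_1,\dots,a_t$ lie in distinct free runs of $S$. A fixed state of a tame selection network sees all of them in $S$ with probability at most $n^{-t+o(1)}$.

*Proof.* Let $I_1,\dots,I_t$ be these runs. The switches of a run $\{b+1,\dots,b'\}$ involve only wires $b,\dots,b'$. So different runs use disjoint wires, and free runs avoid wire $0$.

Put $m=\lfloor n/(D+1)\rfloor-1$. Build a new wiring diagram in which each $I_\nu$ is replaced by $m$ copies, with copy $c\in[m]$ shifted by $c(D+1)$ wires. Give every switch its own Boolean variable, and let $B_{\nu,c}$ hold the variables of that copy. Keep the remaining switches of $S$ in place, with variables $B_0$. After labeling by the $\lambda_a$, each vertex's neighbor set depends on at most two variables.

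Fix $\mathbf c$ and all variables outside $B(\mathbf c)$. The unchosen copies are now fixed disjoint paths, which can be straightened by renaming wires in each layer. Next exchange the wires of each chosen copy with the original, now idle, wires of its run. This turns the family of diagrams indexed by $B(\mathbf c)$ into the original family indexed by $S$.

The renamings do not depend on the values of the variables in $B(\mathbf c)$, and they fix wire $0$. Since the labels are uniform, the two families of labeled graphs have the same joint law. Apply Lemma 3 conditionally on the labels, with every $m_\nu=m$. ∎

### C.2 Visible coordinates

Fix a token $i$ and a layer $\ell<L$. A *probe* takes one of the heads that token $i$ applies to the layer-$\ell$ states, together with a set $R$ of tokens. It moves all pairs from tokens in $R$ ahead of the other pairs, keeps the order within both groups, and returns the new winner.

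To draw a random probe, choose the head uniformly. Choose $b$ uniformly from $\{1,\dots,b_{\max}\}$, where $b_{\max}=\lceil\log_2(2^{D+2}M)\rceil$. Put each token in $R$ independently with probability $2^{-b}$. For fixed labels define

$$
\Psi(S,a)=\Pr_{\rm probe}[\text{the probe's output sees $a$ in $S$}].
$$

Call $a$ *visible in $S$* if $\Psi(S,a)\ge n^{-2/3}$. Visibility persists when $S$ grows. Put $t=3k+1$.

**Lemma 5 (Few runs are visible).** With probability $1-o(1)$ over the labels, for all $i,\ell,S$, the coordinates visible in $S$ lie in at most $t$ runs of $S$.

*Proof.* Fix $i,\ell,S$ and coordinates $a_1,\dots,a_t$ in distinct free runs. Any $t$ fixed probes can serve as heads of token $i$ in a tame selection network with the same first $\ell$ layers. Apply Lemma 4 to this network and average over $t$ independent probes. This gives

$$
\mathbb E\prod_{\nu=1}^t\Psi(S,a_\nu)\le n^{-t+o(1)}.
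$$

By Markov's inequality, all $t$ coordinates are visible with probability at most $n^{-t/3+o(1)}=n^{-k-1/3+o(1)}$. There are $O(n^k)$ choices of $i,\ell,S$ and coordinates. So with probability $1-o(1)$, at most $t-1$ free runs ever contain visible coordinates. At most one run is not free. ∎

### C.3 Growth across one layer

**Lemma 6 (One layer gains at most $25k^2$).** Assume the event of Lemma 5, and let $n$ be large. If every layer-$\ell$ state depends on at most $w$ coordinates, then every layer-$(\ell+1)$ state depends on at most $25k^2w$.

*Proof.* Fix $i$. Call a set $T$ *exposed over $U$* if $T\cap U=\emptyset$, $|T|\le w$, and every $a\in T$ is visible in $U\cup T$.

**1. Exposed sets have a small union.** Fix $U$, and take a minimal subfamily of the sets exposed over $U$ that has the same union as the whole family. Each member has a private coordinate that lies in no other member.

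Suppose there are at least $2t+1$ members. Take $T_1,\dots,T_{2t+1}$ with private coordinates $a_1<\dots<a_{2t+1}$, and let

$$
S=U\cup T_1\cup T_3\cup\dots\cup T_{2t+1}.
$$

The odd-indexed coordinates are visible in $S$, and the even-indexed ones are missing from $S$. Thus $t+1$ runs contain visible coordinates, contrary to Lemma 5. The union therefore has size at most $2tw$.

Set $U_0=\operatorname{Dep}(h_i^\ell)$, and form $U_{r+1}$ by adding to $U_r$ all sets exposed over $U_r$. Then

$$
|U_{2k+1}|\le\big(1+2(2k+1)(3k+1)\big)w\le25k^2w.
$$

It remains to show that the coordinates in $U_{2k+1}$ determine every winner.

**2. Track the competitors of a winner.** Fix a corner $z$ and a head, with winner $P^*$ at $z$. Let $Q_r$ be the set of corners that agree with $z$ on $U_r$. The state $h_i^\ell$, and hence the head's order, is constant on $Q_r$.

Let $\mathcal A_r$ be the set of pairs ranked at or above $P^*$ that are present at some corner of $Q_r$. These sets are decreasing and contain $P^*$, and $|\mathcal A_0|\le2^DM$.

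Group the pairs of $\mathcal A_r$ by their presence indicator, viewed as a function on $Q_r$. There are at most $C=2^{2^D}$ classes. Call a class *heavy* if it has at least $n^{-1/2}|\mathcal A_r|$ members.

**3. Heavy classes are exposed.** Let $\chi$ be the indicator of a heavy class, and let $T$ be the set of coordinates on which it depends within $Q_r$. Then $T\cap U_r=\emptyset$. Also $|T|\le w$, because $\chi$ is a function of one layer-$\ell$ state.

Given $a\in T$, choose $y\in Q_r$ with $\chi(y)=1$ and $\chi(y\oplus e_a)=0$. We may set the coordinates of $y$ outside $U_r\cup T$ to zero.

With probability $1/(Kb_{\max})$, a random probe uses our head and the value $b$ with $2|\mathcal A_r|\le2^b<4|\mathcal A_r|$. Condition on this. The pairs of $\mathcal A_r$ present at $y$ belong to distinct tokens, and they include the whole heavy class. The probability that $R$ contains exactly one of these tokens, and that its pair is in the class, is at least

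$$
n^{-1/2}|\mathcal A_r|\cdot2^{-b}\big(1-|\mathcal A_r|2^{-b}\big)\ge\tfrac18n^{-1/2}.
$$

In that case the probe returns this pair at $y$, because every higher pair present at $y$ belongs to $\mathcal A_r$. It cannot return the pair at $y\oplus e_a$, where the pair is absent. Since $Kb_{\max}=n^{o(1)}$,

$$
\Psi(U_r\cup T,a)\ge\frac{n^{-1/2}}{8Kb_{\max}}\ge n^{-2/3}.
$$

So $T$ is exposed over $U_r$, and $\chi$ is constant on $Q_{r+1}$.

**4. Exhaust the competitors.** The only pair of $\mathcal A_r$ present at $z$ is $P^*$. By Step 3, every other pair in a heavy class is absent throughout $Q_{r+1}$. Hence

$$
|\mathcal A_{r+1}|\le1+Cn^{-1/2}|\mathcal A_r|.
$$

As $|\mathcal A_0|=O(n^k)$, this gives $|\mathcal A_{2k}|=O(1)$. Every class of $\mathcal A_{2k}$ is then heavy. So throughout $Q_{2k+1}$, the pair $P^*$ is present and all higher pairs are absent.

The corner $z$ and the head were arbitrary, and $U_{2k+1}$ depends on neither. Therefore $\operatorname{Dep}(h_i^{\ell+1})\subseteq U_{2k+1}$. ∎

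### C.4 Completing the proof

Initial states depend on at most two coordinates. By Lemmas 5 and 6, with probability $1-o(1)$ the set $S=\operatorname{Dep}(h^L_{\rm out})$ has size at most $2(5k)^{2L}<D$.

By (1) and Lemma 4 with a single run, the probability that $S$ has a free run is at most $2^Dn^{-1+o(1)}$. So with probability $1-o(1)$, the set $S$ is an initial interval, possibly empty, that omits $D$. The output is then the same at $\mathbf 1$ and at $z'=\mathbf 1\oplus e_D$.

At corner $\mathbf 1$, the source's path ends at $\lambda_D(D)$. At corner $z'$, wire $D$ is untouched, so $\lambda_D(D)$ is the end of the path from $\lambda_0(D)$. Given $\pi^{z'}$, the vertex $\lambda_0(D)$ is uniform on $V_0\setminus\{u_0\}$. The label at corner $\mathbf 1$ therefore equals one with conditional probability $1/2+O(1/n)$.

No function of $\pi^{z'}$ predicts this label with accuracy above $1/2+O(1/n)$. Since $\pi^{\mathbf 1}$ follows the test distribution, the network's accuracy is at most $1/2+o(1)$. ∎

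## D Constructions

As in Merrill and Sabharwal (2025b), padding tokens enumerate tuples. The algorithms are meet-in-the-middle (Horowitz and Sahni, 1974) and multiway chain joins (Beame et al., 2017).

### D.1 Lookups at logarithmic scale

Let states lie in $\{\pm1\}^d$, with $d=O(\log n)$ and $n\le M\le n^{O(1)}$. A *lookup* compares a query field of a token with a key field of all accessible tokens. It returns the value field of a matching token, or reports that none matches. We require all matching tokens to have the same value.

**Lemma 7 (One layer of lookups).** A constant number of lookups, followed by an arbitrary update of each token's state from their results, can be performed exactly by one layer of scale $O(\log n)$.

*Proof.* Let the query have $m\le d$ bits, and use the score $\log M\cdot\langle\text{query},\text{key}\rangle$.

If a match exists, nonmatching tokens receive total weight at most $1/M$. The averaged key then has inner product at least $m-1$ with the query, and the averaged value is within $2/M$ of the correct value in each coordinate. If no match exists, that inner product is at most $m-2$.

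So two arguments of $\phi$ that require different outputs are at distance at least $1/\sqrt d$. The outputs are at distance at most $2\sqrt d$. The required map is thus $2d$-Lipschitz, and Kirszbraun's theorem extends it to the whole space with the same constant. ∎

Each state stores its position and a layer counter, so one shared block can run every step. Unused heads issue a query that matches nothing. The readout $\psi$ clips an affine function of the answer bit.

### D.2 Proof of Theorem 1(a)

Append one token for each tuple of positions in the last $k$ lists. Then append one token for each tuple of positions in the first $k+1$ lists, and finally the output token. This uses $n^k+n_1n^k+1=O(n^\beta)$ padding tokens.

In layer one, each tuple token looks up its entries and adds them modulo $q$. In layer two, each token of the second family checks whether the negative of its sum occurs in the first family. In layer three, the output token checks whether any such lookup succeeded. All required matches lie earlier in the sequence, and Lemma 7 applies. ∎

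### D.3 Proof of Theorem 2(a)

A *record* for an interval $[a,b]$ stores the interval and the vertices of one path in $V_a$ and $V_b$. Initially, the token of $u\in V_{a-1}$ holds the record $([a-1,a],u,\pi_a(u))$.

In each of the first $L-1$ layers, divide the current intervals into consecutive groups of $2k$, allowing the last group to be smaller. Consider a group with breakpoints $c_0<\dots<c_m$. Assign a fresh padding token to every choice of one vertex in each of $V_{c_1},V_{c_3},\dots$. There are at most $n^k$ choices.

Each interval of the group has exactly one odd-indexed breakpoint. The token looks up that interval's record through its chosen vertex there. This record is unique because the matchings are bijections. If the retrieved records agree at the interior even-indexed breakpoints, the token stores the combined record for $[c_0,c_m]$. Every stored record is correct, and every path produces one.

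Since $D\le(2k)^{L-1}$, only the interval $[0,D]$ remains after $L-1$ layers. In the last layer, the output token looks up the record that starts at $u_0$ and tests whether it ends in $A$.

The construction uses at most $LDn^k+1$ padding tokens. Ordering them by the layer in which they act makes it causal, and Lemma 7 gives the stated width and scale. ∎
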